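# Thresholding Homotopy Method with a Constant Approximation Ratio for Sparse Classification under Arbitrary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for sparse logistic regression and sparse exact classification depend on a condition number, a margin, or a model for the labels. We show that none of these is needed for $m$ samples with $n\ge m$ independent Gaussian features. With high probability, the following hold for all $2^m$ labelings and all sparsity levels $s$ at once. A polynomial time method finds a vector with $O(s)$ nonzero components that either classifies exactly or has logistic loss no larger than that of any $s$-sparse vector. The sparsity improves to $(1+o(1))s+2$ when the optimal loss is much larger than $s\log(en/s)$. A second method finds an $O(s)$-sparse classifier whose number of errors is within a constant factor of the $s$-sparse optimum. In particular, the sparsest exact classifier can be approximated within an absolute constant for every labeling. This also yields a polynomial time decoder for one-bit compressed sensing that is both sparse and consistent.

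**Keywords:** sparsity constraint, logistic regression, exact classification, approximation ratio, homotopy technique.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rows $a_1,\dots,a_m$, and let $y\in\{-1,1\}^m$ be a vector of labels. The margins of $x\in\mathbb R^n$ are $z_i(x)=y_i\langle a_i,x\rangle$. We study the problems

$$f_s^*=\inf_{\|x\|_0\le s} f(x),\qquad f(x)=\sum_{i=1}^m\ell(z_i(x)),\quad \ell(z)=\log(1+e^{-z}),\tag{1}$$

$$\nu_s^*=\min_{\|x\|_0\le s}\operatorname{err}(x),\qquad \operatorname{err}(x)=|\{i:z_i(x)\le0\}|.\tag{2}$$

The least $s$ with $\nu_s^*=0$ is the sparsity level of exact classification, denoted by $s(y)$.

Zhu, Huang, Jiang and Chen [25] proposed a weighted thresholding homotopy method and evaluated it on Gaussian features by these three criteria. Their guarantee for a general objective is $L$-stationarity, which does not tell how far the computed values are from the best possible ones. For arbitrary $A$ no good bound can be expected. Under a standard complexity assumption, neither the number of nonzero variables nor the number of violated inequalities in a linear system can be approximated within $2^{\log^{1-\epsilon}n}$ [2].

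Existing positive results fall into two classes. The first class relaxes the sparsity level. Greedy and thresholding methods have guarantees in terms of a restricted condition number $\kappa$ [6], and they reach the optimal $s$-sparse value with $O(\kappa^2s)$ [13, 15] or $O(\kappa s)$ [4] nonzero components. For least squares, a nearly linear dependence on $\kappa$ is necessary under a complexity hypothesis [14]. For the logistic loss, $\kappa$ grows like $\|x\|^2$ even on Gaussian features, so these bounds become empty as the data approach separability. The bounds of [5] depend on the norm of the comparison vector instead.

The second class assumes that a sparse vector generates the labels, and estimates it. Jacques et al. [12] proved that every sparse vector consistent with noiseless labels is an accurate estimate, but gave no efficient way to find one; see also [1]. Normalized binary iterative hard thresholding [17, 18] and localization [3, 24] give accurate estimates, which may still misclassify some samples. The maximum $l_1$-margin classifier is consistent but not sparse. When one feature determines the labels and $n$ is polynomial in $m$, its error is $m^{-1/3}$ up to logarithmic factors [20], which by [12] forces about $m^{2/3}$ nonzero components or more. For purely random labels, $s(y)$ has been studied by the replica method [23].

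We assume only that $m\le n$ and that $A$ has independent standard normal entries. The labels may be chosen by an adversary who knows $A$. Let $D=s\log(en/s)$. For an absolute constant $C$, with probability at least $1-C/n$, we find the following in polynomial time for every $y$ and every $s$:

* a vector with $f(x)\le\max\{f_s^*,1/2\}$ and $\|x\|_0\le\big(1+C\sqrt{D/(D+f_s^*)}\big)s+2$ (Theorem 2);
* a vector with $\operatorname{err}(x)\le C\nu_s^*$ and $\|x\|_0\le Cs$ (Theorem 3);
* an exact classifier with $\|x\|_0\le Cs(y)$ (Corollary 1).

A loss below $\log2$ implies exact classification. Hence the value $1/2$ matters only when $f_s^*=0$, and then the infimum is not attained. To our knowledge, no constant ratio valid for all labelings was known for any of the three problems.

The proofs rest on two facts. On a sphere of radius at most a small multiple of $m/D$, the logistic loss has restricted condition number close to one, whatever the labels are. If the optimum lies outside these spheres, then thresholding on the largest one leaves only $O(D)$ samples with small or negative margins, and $O(s)$ further features repair them well enough to beat the optimum.

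Several ingredients come from earlier work. The thresholding inequality adapts the relative concavity argument of [15] to the normalized iteration of [12, 17]. Related estimates of the logistic Hessian appear in [9]. The repair step follows the successive choice of columns in [21] and the splitting of a Gaussian vector into summands of equal relative entropy in [11]. The homotopy for (2) is a form of localization [3, 24].

Section 2 studies the loss on spheres. Section 3 presents the thresholding method and the repair step, and Section 4 combines them into methods for (1) and (2). Section 5 treats exact classification and one-bit compressed sensing, and Section 6 concludes.

## 2 Logistic loss on spheres

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $t^{\pm}=\max\{\pm t,0\}$, and $\Sigma_q=\{x:\|x\|_0\le q\}$. The vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere, and $\mathbb R^I$ is the space of vectors supported in $I$. The variables $g,g'$ are independent standard normals, and $\gamma$ is the standard Gaussian measure on $\mathbb R^m$. The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

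Running times count operations on real numbers. Elementary functions and one-dimensional Gaussian integrals have unit cost.

Fix $s\in\{1,\dots,n\}$ and put $D=s\log(en/s)$. The function $w=\ell''$ is even, 1-Lipschitz, and satisfies $e^{-|z|}/4\le w(z)\le e^{-|z|}$. Hence the Hessian

$$H(x)=\nabla^2f(x)=\sum_iw(\langle a_i,x\rangle)a_ia_i^T$$

does not depend on $y$. For $r\ge0$ define

$$M_r=\frac m{1+r},\qquad L_r=m\,\mathbb E\,w(rg).$$

The bounds on $w$ give $cM_r\le L_r\le CM_r$.

### 2.2 Uniform estimates

**Lemma 1.** *Suppose $m\ge D$. With probability at least $1-Ce^{-D}$, all $x,h\in\Sigma_{4s}$ with $\|h\|\le1$ and $M_r\ge D$, where $r=\|x\|$, satisfy*

$$\|Ah\|\le7\sqrt m,\tag{3}$$

$$\big|h^T(H(x)-\mathbb EH(x))h\big|+\Big|\sum_iw(\langle a_i,x\rangle)-L_r\Big|\le C\sqrt{DM_r},\tag{4}$$

$$\sum_i\big[(|\langle a_i,h\rangle|-|\langle a_i,x\rangle|)^+\big]^2\le CM_r.\tag{5}$$

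*Proof.* A standard Gaussian $p\times q$ matrix has norm at most $\sqrt p+\sqrt q+t$ with probability at least $1-2e^{-t^2/2}$ [22]. There are at most $e^{4D}$ sets $J$ of $\min\{4s,n\}$ columns and at most $e^D$ sets of $s$ rows. A union bound with $t^2=12D$ gives (3), and also

$$\sum_{i\in I}\langle a_i,h\rangle^2\le49D\qquad\text{whenever }|I|\le s.\tag{6}$$

Next fix $x$ and $h$. For one row $a$, write $\langle a,x\rangle=rg$, with $\langle a,h\rangle^2\le V:=g^2+g'^2$. The corresponding summand $X$ in each of the three sums in (4) and (5) satisfies $0\le X\le\chi(1+V)$. Here $\chi\in[0,1]$ is either $w(rg)$ or the indicator of $\{r|g|\le|g|+|g'|\}$.

In both cases $\mathbb E\chi e^{V/4}\le C/(1+r)$. For $r\le2$ this is clear. For $r>2$, integrate over $g$ first and use $\int\chi\,dg\le2(1+|g'|)/(r-1)$. Therefore

$$\mathbb EX^p\le C\,4^pp!/(1+r)\qquad\text{for all integers }p\ge1.$$

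By Bernstein's inequality [8, Theorem 2.10], each sum is within $C(\sqrt{M_rt}+t)$ of its mean with probability at least $1-2e^{-t}$. Each mean is at most $CM_r$.

Let $\delta=(s/n)^{3/2}/7$. In every $\mathbb R^J$ take $\delta$-nets of the unit ball and of the ball $\{x:M_{\|x\|}\ge D\}$, whose radius is at most $n/s$. There are at most $e^{CD}$ pairs of net points. Taking $t$ to be a large multiple of $D$ proves (4) and (5) for all these pairs. For a net point $x$, (4) extends to every $h$, since a quadratic form on the unit ball is bounded by twice its largest absolute value on the net.

For a general $x$, let $x_0$ be a net point within distance $\delta$ in the same $\mathbb R^J$. Then $M_{\|x_0\|}\le2M_r$, and (3) gives $\|A(x-x_0)\|\le(s/n)\sqrt s$. So at most $s$ rows have $|\langle a_i,x-x_0\rangle|>s/n$. Applying (6) to those rows and (3) to the others, we obtain

$$\sum_i|w(\langle a_i,x\rangle)-w(\langle a_i,x_0\rangle)|\,(1+\langle a_i,h\rangle^2)\le CD.$$

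The means change by at most $Cm\delta\le CD$. Since $D\le\sqrt{DM_r}$, (4) follows. Finally, replacing $x$ and $h$ by net points changes the square root of the sum in (5) by at most $2\sqrt s$. This proves (5). □

### 2.3 Properties of the loss on a sphere

In this subsection and in Subsection 3.1 we assume that the conclusions of Lemma 1 hold. All statements are then deterministic and valid for every $y$. Define

$$\eta_r=C_1\sqrt{D/M_r},\qquad M=(32C_1)^2D,\qquad \bar r=m/M-1,$$

where $C_1\ge1$ is so large that the right-hand side of (4) is at most $4\eta_rL_r/\pi^2$. Thus $M_{\bar r}=M$, and $\eta_r\le1/32$ for $0\le r\le\bar r$. We assume $\bar r>0$, which implies $n\ge1024s$.

**Lemma 2.** *Let $0<r\le\bar r$ and $|J|=4s$. For $x,x',h\in\mathbb R^J$ with $\|x\|=\|x'\|=r$,*

$$\Big|f(x')-f(x)-\langle\nabla f(x),x'-x\rangle-\frac{L_r}2\|x'-x\|^2\Big|\le\frac{\eta_rL_r}2\|x'-x\|^2,\tag{7}$$

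$$|\langle\nabla f(x')-\nabla f(x)-L_r(x'-x),h\rangle|\le\eta_rL_r\|x'-x\|\|h\|.\tag{8}$$

*Proof.* Let $\bar f(x)=m\mathbb E\,\ell(\|x\|g)$. Its Hessian is $\mathbb EH(x)$, and Gaussian integration by parts gives $\nabla\bar f(x)=L_{\|x\|}x$. On the sphere, $\bar f$ is constant and $\langle x,x-x'\rangle=\|x-x'\|^2/2$. Hence the left-hand sides of (7) and (8) vanish when $f$ is replaced by $\bar f$.

It remains to treat $F=f-\bar f$, restricted to $\mathbb R^J$. Join $x$ to $x'$ by a unit speed great circle arc $p(t)$ in $\mathbb R^J$, of length $\sigma\le\pi\|x-x'\|/2$. By (4),

$$\|\nabla F(p(t))-\nabla F(x)\|\le4\eta_rL_rt/\pi^2.$$

Setting $t=\sigma$ gives (8). Integrating $\langle\nabla F(p(t))-\nabla F(x),p'(t)\rangle$ over $[0,\sigma]$ gives (7). □

The poor conditioning of $f$ is therefore confined to the radial direction. The next lemma collects the facts about margins that we need.

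**Lemma 3.** *Let $r,x,x'$ be as in Lemma 2, and put $z=z(x)$, $z'=z(x')$. Then:*

*(i) for $t\ge1$, both $\sum_ie^{-|z_i|/t}$ and $|\{i:|z_i|\le t\}|$ are at most $CtM_r$. For some $C_2\ge1$, at least $cM_r$ indices satisfy $|z_i|\le C_2$;*

*(ii) $f(x)\le\sum_iz_i^-+CM_r$ and $0\le f(x)-\langle\nabla f(x),x\rangle\le CM_r$;*

*(iii) $L_r\|x-x'\|^2\le5(f(x)+f(x'))$;*

*(iv) if $\|x-x'\|\le R$ with $R\ge1$, then $\zeta_i=(2|z_i-z_i'|-|z_i|)^+$ satisfies $\|\zeta\|^2\le CR^3M_r$.*

*Proof.* (i) The upper bounds follow from (4) at $x/t$, because $M_r\le M_{r/t}\le tM_r$. Also, (4) gives $\sum_ie^{-|z_i|}\ge L_r/2$. The terms with $|z_i|>C_2$ contribute at most $Ce^{-C_2/2}M_r$, which is below $L_r/4$ for large $C_2$. Each remaining term is at most one.

(ii) We have $\ell(z)-z^-=\log(1+e^{-|z|})$ and $z^--z\ell'(z)=|z|/(1+e^{|z|})$. Both lie in $[0,e^{-|z|/2}]$, so (i) applies.

(iii) Let $u$ be the midpoint of the arc in Lemma 2. Then $x+x'=2\alpha u$ with $\alpha\in[0,1]$, and $\|x-u\|=\|x'-u\|\ge\|x-x'\|/2$. Expanding twice at $u$ by (7),

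$$f(x)+f(x')\ge2f(u)-2(1-\alpha)\langle\nabla f(u),u\rangle+\frac{(1-\eta_r)L_r}4\|x-x'\|^2.$$

The first two terms on the right have a nonnegative sum, by (ii) and $f\ge0$.

(iv) Apply (5) to $x/(2R)$ and $h=(x-x')/R$, and multiply by $4R^2$. □

## 3 Normalized thresholding method

### 3.1 Normalized thresholding operator

For $0<r\le\bar r$, let $k_r=s+\lceil32\eta_rs\rceil\le2s$. Given $x$, set

$$v=x-\frac{\nabla f(x)}{(1+\eta_r)L_r},\qquad T_r(x)=r\,\frac{v_I}{\|v_I\|},$$

where $I$ indexes the $k_r$ components of $v$ that are largest in absolute value. If $v=0$, put $T_r(x)=x$.

**Algorithm 1: Normalized Thresholding Method**

Input: $y,s,r$.

1. $x^0\leftarrow(r,0,\dots,0)$ and $N\leftarrow\lceil14\log_2n\rceil$.
2. For $t=1,\dots,N$, set $x^t\leftarrow T_r(x^{t-1})$.
3. Return the iterate $\hat x$ with the smallest loss.

**Theorem 1.** *Let $x^\circ\in\Sigma_s$ satisfy $\|x^\circ\|=r$ and $\langle\nabla f(x^\circ),x^\circ\rangle\le L_rr^2/4$. Then Algorithm 1 returns $\hat x\in\Sigma_{k_r}$ with $\|\hat x\|=r$ and $f(\hat x)\le f(x^\circ)+n^{-11}$.*

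*Proof.* Write $\eta=\eta_r$, $k=k_r$ and $L=(1+\eta)L_r$. Let $x$ be an iterate and $\tilde x=T_r(x)$. By (8),

$$\langle v,x^\circ\rangle\ge r^2+\Big(1-\frac{L_r}L\Big)\langle x-x^\circ,x^\circ\rangle-\frac{r^2}4-2\eta r^2\ge\Big(\frac34-4\eta\Big)r^2\ge\frac{r^2}2.$$

Since $k\ge s$, we have $\langle v,x^\circ\rangle\le r\|v_I\|$. Hence $v_I=\mu\tilde x$ with $\mu\ge1/2$.

Let $S$ be a set of size $s$ containing the support of $x^\circ$, and let $j=|S\setminus I|$. Then $|I\setminus S|=k-s+j$ and $j/(k-s+j)\le s/k$. By the choice of $I$,

$$\langle v-v_I,x^\circ\rangle\le\mu\sqrt{s/k}\,\|\tilde x_{I\setminus S}\|\,\|x^\circ_{S\setminus I}\|\le\frac\mu2\sqrt{s/k}\,\|\tilde x-x^\circ\|^2.$$

Moreover, $\langle v_I,\tilde x-x^\circ\rangle=\frac\mu2\|\tilde x-x^\circ\|^2$ and $1-\sqrt{s/k}\ge(k-s)/(4s)\ge8\eta$. Consequently,

$$\langle v,\tilde x-x^\circ\rangle\ge2\eta\|\tilde x-x^\circ\|^2.$$

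Let $q(u)=f(x)+\langle\nabla f(x),u-x\rangle+\frac L2\|u-x\|^2$. By (7), $f(\tilde x)\le q(\tilde x)$ and $q(x^\circ)\le f(x^\circ)+\eta L_r\|x-x^\circ\|^2$. Since $\tilde x$ and $x^\circ$ have equal norms, $q(x^\circ)-q(\tilde x)=L\langle v,\tilde x-x^\circ\rangle$. Therefore

$$f(\tilde x)-f(x^\circ)\le\eta L_r\big(\|x-x^\circ\|^2-2\|\tilde x-x^\circ\|^2\big).\tag{9}$$

If some iterate has loss at most $f(x^\circ)$, we are done. Otherwise (9) shows that the squared distance to $x^\circ$ is at least halved at every step. Using (9) once more, with $r\le n$ and $L_r\le n$, we get $f(x^N)-f(x^\circ)\le8\eta L_rr^22^{-N}\le n^{-11}$. □

### 3.2 Repair of the margins

Next we show how to raise the margins by prescribed amounts $d_i$ with few features. For $B\ge1$, call $d\in\mathbb R^m$ *$B$-admissible* if

$$\sum_i(d_i^+)^2\le BD,\qquad|\{i:d_i>-t\}|\le BDt\quad\text{for all }t\ge1.$$

Such a vector imposes about $D$ significant constraints, so each new feature has to settle about $\log(en/s)$ of them.

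Let $Q\subseteq\mathbb R^m$ be a box, that is, a product of closed intervals, with $U=-\log\gamma(Q)<\infty$. For $G\sim\gamma$ and $\theta\in[0,\pi/2]$, define

$$\varphi_\theta(v)=\frac{\Pr\{v\cos\theta+G\sin\theta\in Q\}}{\gamma(Q)},\qquad K_Q(\theta)=\mathbb E\,\varphi_\theta(G)\log\varphi_\theta(G).$$

Then $\mathbb E\varphi_\theta(G)=1$, $K_Q(0)=U$ and $K_Q(\pi/2)=0$. Since $Q$ is a box, $K_Q$ is a sum of $m$ one-dimensional integrals.

Changing $\theta$ by $\epsilon$ moves a coordinate of $G'\cos\theta+G\sin\theta$, where $G'$ is an independent copy of $G$, across a given endpoint with probability at most $C\sqrt\epsilon$. Hence $\varphi_\theta$ changes by at most $Cme^U\sqrt\epsilon$ in $L^1(\gamma)$. The function $t\log t$ is $\frac12$-Hölder on $[0,e^U]$ with constant $Ce^U$, so $K_Q$ changes by at most $Cme^{2U}\epsilon^{1/4}$. Bisection therefore places $K_Q(\theta)$ in any given unit subinterval of $(0,U)$ in $O(U+\log m)$ steps.

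**Lemma 4.** *If $0<\theta<\pi/2$ and $K=K_Q(\theta)>0$, then $\gamma\{\varphi_\theta\ge e^{K-1}\}\ge e^{-6K}/6$.*

*Proof.* Marginals of log-concave functions are log-concave [19]. So $\varphi_\theta$ is log-concave, and so is the function

$$\psi(t)=e^t\,\gamma\{\varphi_\theta\ge e^t\},\qquad t\in\mathbb R.$$

By Fubini's theorem, $\psi$ is the density of a random variable $Y$ with $\mathbb EY=K-1$. Since $\psi(t)\le e^t$, we have $\mathbb EY^-\le1$. Thus $\mathbb EY^+\le K$, and $\Pr\{Y>6K\}\le1/6$.

A real random variable with a log-concave density is at least its mean with probability at least $1/e$ [16, Lemma 5.4]. Hence

$$\frac16\le\int_{K-1}^{6K}\psi(t)\,dt\le e^{6K}\gamma\{\varphi_\theta\ge e^{K-1}\}.\qquad\square$$

Put $\Lambda=\log(en/s)$, $\xi=\Lambda/12$ and $t_0=\lceil\Lambda\rceil$. Given $y$ and $d$, let $Q^0$ be the box with sides

$$Q_i^0=\begin{cases}\{u:y_iu\ge\lceil d_i\rceil\},&d_i>-t_0;\\ [-t_0,t_0],&\text{otherwise.}\end{cases}$$

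If $Ah\in Q^0$, then $z(h)\ge d$ componentwise. Below, $A_j$ is the $j$-th column of $A$.

**Algorithm 2: Repair Method**

Input: $y,s,d$.

1. $Q\leftarrow Q^0$, $h\leftarrow0$, $\sigma\leftarrow1$.
2. For $j=1,\dots,n$, do one of the following.
   * Case $\gamma(Q)\ge e^{-\xi-2}$. If $A_j\in Q$, set $h_j\leftarrow\sigma$ and return $h$.
   * Case $\gamma(Q)<e^{-\xi-2}$. Find $\theta$ with $\xi+1\le K_Q(\theta)\le\xi+2$ by bisection, and let $Q'=(Q-A_j\cos\theta)/\sin\theta$. If $\gamma(Q')\ge e^\xi\gamma(Q)$, set $h_j\leftarrow\sigma\cos\theta$, $\sigma\leftarrow\sigma\sin\theta$ and $Q\leftarrow Q'$.
3. Return any solution of the linear system $z(h)=d$.

The loop maintains $Ah+\sigma Q=Q^0$, and $A$ has full row rank almost surely. So the output always satisfies $z(h)\ge d$. The running time is polynomial in $n$ and $\|d\|$.

**Lemma 5.** *For every $B\ge1$ there is a constant $C(B)$ with the following property. With probability at least $1-e^{-D}$, for all $y$ and all $B$-admissible $d$, the output of Algorithm 2 satisfies $\|h\|_0\le C(B)s$.*

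*Proof.* We may assume that $\Lambda$ is large in terms of $B$, since otherwise $n\le C(B)s$.

First we bound $U=-\log\gamma(Q^0)$. There are at most $2BD$ indices with $d_i>-2$, and each contributes at most $C(1+(d_i^+)^2)$. For $2\le j<t_0$, at most $BD(j+1)$ indices have $\lceil d_i\rceil=-j$, and each contributes at most $Ce^{-j^2/2}$. The others contribute at most $Cme^{-t_0^2/2}\le Cs$ in total. Thus $U\le CBD$.

Call a column accepted if it passes its test in step 2. Each acceptance either ends the loop or multiplies $\gamma(Q)$ by at least $e^\xi$. So the loop returns by the time $U/\xi+1\le CBs$ columns have been accepted.

Now fix $Q^0$. The column $A_j$ is independent of the current $Q$ and $\theta$, and $\gamma(Q')/\gamma(Q)=\varphi_\theta(A_j)$. By Lemma 4, its conditional probability of acceptance is at least $p=e^{-6\xi-14}$. This bound also holds in the first case of step 2. We have $np=e^{-15}se^{\Lambda/2}$, which is at least twice the required number of acceptances. By comparison with a binomial variable and the Chernoff bound, step 3 is reached with probability at most $e^{-np/8}$.

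Finally we count the boxes. The set $\{i:d_i>-t_0\}$ has at most $q=2Bs\Lambda^2$ elements. There are at most $e^{\Lambda q}$ choices for this set and $2^q$ choices for its labels. The positive integers $\lceil d_i\rceil+t_0$ on this set have sum at most $(t_0+2)q+BD$, and there are $2^N$ sequences of positive integers with sum at most $N$. Hence at most $\exp(CBs\Lambda^3)$ boxes occur. For large $\Lambda$ we have $CBs\Lambda^3-np/8\le-D$, and a union bound completes the proof. □

Because of this union bound, $y$ and $d$ may depend on $A$ in any way.

## 4 Thresholding homotopy methods

Let $C_0=(1+r_1)(32C_1)^2$, where $r_1\ge1$ is an absolute constant chosen in the proof of Theorem 3. Let $\mathcal E$ be the event on which:

* the conclusions of Lemma 1 hold for every $s$ with $m\ge D$;
* the conclusion of Lemma 5 holds for every $s$, with $B$ the largest of the three admissibility constants found below (none of them depends on Lemma 5);
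* every row of $A$ is at distance at least $n^{-2}$ from the span of the other rows;
* every square submatrix of $A$ is nonsingular.

The third condition fails with probability at most $m\Pr\{|g|\le n^{-2}\}\le1/n$, and the fourth holds almost surely. Since $\sum_{s=1}^n(s/en)^s\le1/n$, we have $\Pr(\mathcal E)\ge1-C/n$.

If $m\le C_0D$, then $d=(1,\dots,1)$ is $C_0$-admissible. In this case both methods below return $\log(2m)\,h$, where $h$ is the output of Algorithm 2 for this $d$. That vector has $O(s)$ nonzero components, no errors, and loss at most $1/2$. As $f_s^*\le m\le C_0D$, it satisfies Theorems 2 and 3. In the rest of this section we assume $m>C_0D$, so that $\bar r>r_1$.

### 4.1 Minimizing the logistic loss

The first method lets the radius run from $0$ to $\bar r$ and repairs the last solution. Its absolute constants $C_3$ and $b\ge1$ are chosen in the proof.

**Algorithm 3: Method for Problem (1)**

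Input: $y,s$. Output: a list of vectors.

1. For each multiple $r$ of $n^{-12}$ in $[0,\bar r]$, obtain $x$ from Algorithm 1, with $x=0$ if $r=0$. Choose $j$ maximizing $|\nabla_jf(x)|$, replace $x_j$ by $x_j-4\nabla_jf(x)/\|A_j\|^2$, and add $x$ to the list.
2. Obtain $\hat x$ from Algorithm 1 with $r=\bar r$, and set $z=z(\hat x)$.
3. Let $\beta$ maximize $\sum_i\beta_i$ subject to $0\le\beta_i\le z_i^-$ and $\|\beta\|^2\le C_3M$.
4. Obtain $h$ from Algorithm 2 with $d_i=\beta_i+b-z_i^+/2$.
5. Add $(j/8)(\hat x+h)$ to the list for $j=1,\dots,m$.

The solution in step 3 has the form $\beta_i=\min\{z_i^-,\omega\}$ and is found by sorting.

**Theorem 2.** *On $\mathcal E$, for every $y$ and $s$, Algorithm 3 runs in polynomial time and its list contains a vector $x$ with*

$$f(x)\le\max\{f_s^*,1/2\},\qquad\|x\|_0\le\Big(1+C\sqrt{\frac D{D+f_s^*}}\Big)s+2.$$

*Proof.* The running time is polynomial because $\bar r\le n$ and (3) bounds $\|d\|$ by a polynomial in $n$.

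Take $x^*\in\Sigma_s$ with $f(x^*)\le f_s^*+n^{-11}$. Replacing $x^*$ by a minimizer of $f$ on the segment $[0,x^*]$, and using convexity, we may assume that

$$\langle\nabla f(tx^*),tx^*\rangle\le0\qquad\text{for }0\le t\le1.\tag{10}$$

Case 1). Suppose $\|x^*\|\le\bar r$. Let $r$ be the largest radius in step 1 with $r\le\|x^*\|$, and let $x^\circ$ be the point of norm $r$ on $[0,x^*]$. Since $\ell$ is 1-Lipschitz, (3) gives $f(x^\circ)\le f(x^*)+7n^{-11}$. By Theorem 1, or trivially if $r=0$, the vector $x$ before the coordinate step has $f(x)\le f_s^*+9n^{-11}$.

As $w\le1/4$, the coordinate step lowers $f$ by at least $2|\nabla_jf(x)|^2/\|A_j\|^2$. Suppose $f(x)>1/2$. Since $|\ell'|=1-e^{-\ell}$, some $i$ has $|\ell'(z_i(x))|\ge1/(4m)$. The distance condition in $\mathcal E$ then gives $\|\nabla f(x)\|\ge n^{-3}/4$, so $|\nabla_jf(x)|\ge n^{-4}/4$. The decrease is at least $n^{-9}/392$, which exceeds $9n^{-11}$ because $n\ge1024$. This proves the bound on the loss.

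If $r=0$, the listed vector has at most one nonzero component. Otherwise it has at most $s+32\eta_rs+2$. By (10) and Lemma 3(ii), $f_s^*\le f(x^\circ)\le CM_r$. Also $D\le M_r$, so $\eta_r\le C\sqrt{D/(D+f_s^*)}$.

Case 2). Suppose $x^*=tx^\circ$ with $\|x^\circ\|=\bar r$ and $t>1$. By (10), Lemma 3(ii) and Theorem 1, both $f(x^\circ)$ and $f(\hat x)$ are at most $CM$. In particular $f_s^*\le CD$, so a sparsity bound of $Cs$ suffices. Also $\operatorname{err}(\hat x)\le f(\hat x)/\log2\le CM$, and Lemma 3(iii) gives $\|\hat x-x^\circ\|\le C$.

Let $z^\circ=z(x^\circ)$ and $P=\sum_i(z_i^\circ)^-$. From $\ell(u)\ge u^-$ and the last part of Lemma 3(i), there is $c_1\in(0,1]$ with

$$f(x^*)\ge\max\{tP,\ c_1Me^{-C_2t}\}.\tag{11}$$

Define $\beta_i^*=(z_i^--2(z_i^\circ)^-)^+$. Then $0\le\beta_i^*\le z_i^-$ and $\beta_i^*\le(2|z_i-z_i^\circ|-|z_i|)^+$. By Lemma 3(iv), we can choose $C_3$ so that $\|\beta^*\|^2\le C_3M$. Thus $\beta^*$ is feasible in step 3, and

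$$\sum_i(z_i^--\beta_i)\le\sum_i(z_i^--\beta_i^*)\le2P.\tag{12}$$

If $u\ge1$ and $d_i>-u$, then $z_i<2(b+u)$. By Lemma 3(i) and $\operatorname{err}(\hat x)\le CM$, at most $CbuM$ indices have this property. It follows also that $\sum_i(d_i^+)^2\le2\|\beta\|^2+Cb^3M$. So $d$ is $Cb^3$-admissible. Once $b$ is fixed, Lemma 5 gives $\|\hat x+h\|_0\le Cs$.

The repaired margins satisfy

$$z_i(\hat x+h)\ge z_i+d_i=b+z_i^+/2-(z_i^--\beta_i).$$

The function $\ell$ is decreasing and 1-Lipschitz, and $\ell(u)\le e^{-u}$. By (12) and Lemma 3(i), for every integer $j\ge1$,

$$f\Big(\frac j8(\hat x+h)\Big)\le e^{-bj/8}\sum_ie^{-z_i^+/16}+\frac{jP}4\le CMe^{-bj/8}+\frac{jP}4,$$

where $C$ does not depend on $b$. Choose $b$ so that $Ce^{-bj/8}\le\frac{c_1}4e^{-2C_2j}$ for all $j\ge1$.

Take $j=\min\{\lfloor t\rfloor,m\}$. By (11), the second term is at most $f(x^*)/4$. If $j=\lfloor t\rfloor$, then $2j\ge t$, and the first term is also at most $f(x^*)/4$. If $j=m$, the first term is at most $me^{-2m}/4\le1/8$. In both cases the loss is at most

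$$f(x^*)/2+1/8\le f_s^*/2+1/4\le\max\{f_s^*,1/2\}.\qquad\square$$

**Remark.** The value $f_s^*$ need not be known. Among the listed vectors with at most $(C+3)s$ nonzero components, the one with the smallest loss satisfies the loss bound.

### 4.2 Minimizing the number of errors

A few badly misclassified samples can dominate the logistic loss. The second method doubles the radius at each stage and reverses the labels of such samples for that stage. Its absolute constants $r_1$ and $W$ are chosen in the proof. Margins always refer to the original labels $y$.

**Algorithm 4: Method for Problem (2)**

Input: $y,s$. Output: a list of vectors.

1. $r\leftarrow r_1$ and $x\leftarrow(r,0,\dots,0)$. Add $x$ to the list.
2. While $r<\bar r$:
   * set $y_i'=-y_i$ if $z_i(x)<-W$, and $y_i'=y_i$ otherwise;
   * set $r\leftarrow\min\{2r,\bar r\}$;
   * obtain a new $x$ from Algorithm 1 with input $y',s,r$, and add it to the list.
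3. For $j=0,\dots,m$, set $d_i=0$ on the $j$ samples with the smallest margins $z_i(x)$, and $d_i=1-z_i(x)$ on the others. Obtain $h$ from Algorithm 2 with input $y,s,d$, and add $x+h$ to the list.

**Theorem 3.** *On $\mathcal E$, for every $y$ and $s$, Algorithm 4 runs in polynomial time and its list contains a vector $x$ with $\|x\|_0\le Cs$ and $\operatorname{err}(x)\le C\nu_s^*$. If $\nu_s^*\le cD$, the second bound improves to $\operatorname{err}(x)\le\nu_s^*$.*

*Proof.* The running time is bounded as before. Let $\nu=\nu_s^*$, and let $u\in\Sigma_s$ be a unit vector with $\operatorname{err}(u)=\nu$.

Consider one stage, from radius $r$ to radius $r'$, and let $f'$ be the loss with labels $y'$. Suppose that

$$\sum_i(y_i'\langle a_i,ru\rangle)^-\le M_r.\tag{13}$$

Since $r'\le2r$ and $M_r\le2M_{r'}$, Lemma 3(ii) gives

$$\langle\nabla f'(r'u),r'u\rangle\le f'(r'u)\le C_4L_{r'}.$$

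Set $r_1=\max\{1,2\sqrt{C_4}\}$. Then Theorem 1 applies with $x^\circ=r'u$. By Lemma 3(iii), the new vector is within an absolute distance $R$ of $r'u$. Enlarge $R$ so that $R\ge2r_1$. The condition

$$\|x-ru\|\le R\tag{14}$$

then holds at the start and after every stage that satisfies (13).

Now assume (14). Put $z=z(x)$, $z^*=z(ru)$ and $\zeta_i=(2|z_i-z_i^*|-|z_i|)^+$. By Lemma 3(iv), $\|\zeta\|^2\le C_5M_r$ for some $C_5\ge1$. Set $W=3C_5$ and $c_0=1/(18C_5)$. Two kinds of samples contribute to (13).

* A reversed sample with $z_i^*>0$ has $\zeta_i=2z_i^*+|z_i|\ge W$. It contributes $z_i^*\le\zeta_i^2/W$.
* An unreversed sample with $z_i^*<0$ has $z_i\ge-W$. It contributes $|z_i^*|\le2W+\zeta_i$. There are at most $\nu$ such samples.

The sum in (13) is therefore at most $M_r/3+2W\nu+\sqrt{C_5\nu M_r}$. This is at most $M_r$ whenever $\nu\le c_0M_r$. By induction, (14) holds up to and including the first radius at which $\nu>c_0M_r$ or $r=\bar r$.

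If $z_i\le0<z_i^*$, then $|z_i|\le\zeta_i$. Hence (14) and Lemma 3(i) imply

$$\sum_{i:z_i^*>0}(z_i^-)^2\le C_5M_r,\qquad\operatorname{err}(x)\le\nu+|\{i:|z_i|\le1\}|+\|\zeta\|^2\le\nu+CM_r.\tag{15}$$

If $\nu>c_0M$, then (14) holds at a radius with $M_r<\nu/c_0$. The vector listed there lies in $\Sigma_{2s}$ and has at most $C\nu$ errors by (15).

If $\nu\le c_0M$, then (14) holds at $r=\bar r$. Consider $j=\nu$ in step 3. The sum of $(z_i^-)^2$ over the $m-\nu$ largest margins is no larger than the first sum in (15), which also has $m-\nu$ terms. By (15) and Lemma 3(i), at most $CMt$ indices have $d_i>-t$, for every $t\ge1$. Together these bounds show that $d$ is $C$-admissible. By Lemma 5, $x+h$ has at most $Cs$ nonzero components. It has margin at least one on $m-\nu$ samples. □

## 5 Exact classification

### 5.1 The sparsest exact classifier

Since $A$ has full row rank, $s(y)$ is defined for every labeling.

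**Corollary 1.** *There are an absolute constant $C$ and a polynomial time method such that, with probability at least $1-C/n$, for every $y\in\{-1,1\}^m$ the method returns $x$ with $\operatorname{err}(x)=0$ and $\|x\|_0\le Cs(y)$.*

*Proof.* Run Algorithm 4 for $s=1,\dots,n$ and return the sparsest listed vector without errors. On $\mathcal E$, apply Theorem 3 with $s=s(y)$. □

**Remark.** There is evidence that the ratio cannot be $1+o(1)$. Fix $1\le\rho<2\log2$, $\rho/\log2<\alpha<2$ and $0<\vartheta<1$. Let $s=\lfloor n^\vartheta\rfloor$, $m=\lfloor\alpha s\log(n/s)\rfloor$ and $k=\lfloor\rho s\rfloor$. By Cover's count [10], vectors in $\Sigma_k$ classify at most $2\binom nk(em/k)^k=o(2^m)$ labelings exactly. A method with ratio $\rho$, applied to the signs of a response vector, would therefore distinguish a response $Au$ with random $u\in\Sigma_s$ from an independent Gaussian response. Bandeira et al. [7] give low-degree evidence that such testing is hard for $\alpha<2$ and small $\vartheta$. This is a conditional obstruction only.

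### 5.2 One-bit compressed sensing

The decoder of [12] searches for a sparse vector that reproduces all measured signs. Corollary 1 makes this search efficient, at the price of a constant factor in the sparsity.

**Corollary 2.** *On $\mathcal E$, let $u\in\Sigma_s$ be any unit vector and $y=\operatorname{sign}(Au)$, with either sign allowed at zero. The vector $x$ of Corollary 1 satisfies*

$$\operatorname{sign}(Ax)=y,\qquad\|x\|_0\le Cs,\qquad\Big\|\frac x{\|x\|}-u\Big\|\le\frac{Cs\log(en/s)}m.$$

*Proof.* All square submatrices of $A$ are nonsingular, so the rows orthogonal to $u$ are linearly independent on the support of $u$. A small perturbation on that support makes all margins positive. Thus $s(y)\le s$, which gives the first two claims.

Choose $s'\le n$ with $s\le s'\le Cs$ and $x\in\Sigma_{s'}$, and define $D,M,\bar r$ at level $s'$. Then $D\le Cs\log(en/s)$. If $m\le C_0D$, the last claim is trivial. Otherwise, $\bar rx/\|x\|$ and $\bar ru$ have no negative margins, so both have loss at most $CM$ by Lemma 3(ii). By Lemma 3(iii), their distance is at most $C$. The claim follows from $\bar r\ge m/(2M)$. □

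In the range $m\le n$, this attains error $\epsilon$ from $O((s/\epsilon)\log(en/s))$ measurements. The bound for binary iterative hard thresholding [17] has an additional factor $\sqrt{\log(1/\epsilon)}$ and does not include consistency.

## 6 Conclusions

On Gaussian features, an adversarial choice of labels costs at most a constant factor in sparse classification. With $O(s)$ features, one can match the optimal $s$-sparse logistic loss or classify exactly, and one can come within a constant factor of the optimal number of errors. No condition number, margin or statistical model enters these bounds.

We have not optimized the constants or the exponent of the running time, and we make no claim about practical performance. The best ratio achievable in polynomial time remains open, as do extensions to correlated features, to $m>n$, and to the box constraints of [25].
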